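# Sharp Gain Conditions and Convergence Rates of Discrete-time PI+Reset Economic Dispatch for an Isolated BESS Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery energy storage systems (BESSs) in an isolated network can be dispatched by proportional-integral consensus controllers whose integrators are erased at zero crossings (PI+R). Zhang, Liu and Chen proposed two such schemes, asserted convergence for a vanishing feedback gain, and left constant-gain stability open. This article treats both schemes on a fixed connected undirected graph. The problem is assumed feasible, with capacity limits, quadratic costs and losses, and increasing marginal costs and net outputs. The mismatch estimator is reset on links, because agent-wise resets can destroy the power balance. Both schemes then converge globally and geometrically to the exact optimum for every sufficiently small constant feedback gain, provided that the two gains of each PI+R controller sum to less than $2/\eta_M$, where $\eta_M$ is the largest Laplacian eigenvalue. This threshold cannot be raised on any graph. The first scheme also converges for every small gain sequence with divergent sum. Finally, the worst-case consensus time of the PI+R protocol is determined up to a factor $\ln n$. It is linear in the Laplacian condition number, as for a proportional protocol.

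**Keywords:** Battery energy storage system, distributed consensus, economic dispatch, PI+Reset controller, geometric convergence.

## Nomenclature

| Symbol | Meaning |
|---|---|
| ED, MC | economic dispatch, marginal cost |
| $\lambda_i^k$, $r_i^k$ | MC and estimated average mismatch of agent $i$ |
| $h_1,h_2$ and $z_1,z_2$ | positive PI gains of the MC controller and of the estimator |
| $h$, $z$ | $h_1+h_2$, $z_1+z_2$ |
| $\sigma^k$, $\sigma$ | mismatch feedback gain |
| $\eta_2$, $\eta_M$, $\chi$ | smallest positive and largest Laplacian eigenvalues, and $\eta_M/\eta_2$ |
| $\bar x$, $\tilde x$ | average of the entries of $x$, and $x-\bar x\mathbf 1$ |
| $\partial x^k$ | $x^{k+1}-x^k$ |

## 1. Introduction

An isolated BESS network has no utility grid to absorb a power mismatch. Its units must cover the load and the line losses at least cost and within their limits. Consensus schemes do this with two coupled loops: one equalizes the MCs, and the other estimates the average mismatch.

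*1). On linear protocols.* A proportional scheme with losses and a vanishing feedback gain is given in [4], and separable losses are treated by duality in [5]. Constant gains are allowed in [6, 7], where geometric rates are proved in the absence of capacity limits. Accelerated methods with matching lower bounds appear in [8]. These analyses do not cover integrators that are erased at different, state-dependent times.

*2). On reset protocols.* The zero-crossing reset is due to Clegg [9] and was applied to synchronization in [10]. It is an agent-wise relative of momentum restart [11]. Zhang, Liu and Chen [1] use it in two discrete-time ED schemes. Their main result (Theorems 2–4 and 6, with Proposition 1) asserts convergence, without a rate, when $\sigma^k\to0$ and $\sum\sigma^k=\infty$. For a constant gain they obtain only boundedness, and they record stability as an open question after their Theorem 5. The grid-connected case is studied in [2], and the later paper [3] retains a vanishing gain.

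The gain conditions in [1–3] come from the eigenvalues of the system without resets. Section 4 shows that the conditions of [1] admit divergent trajectories, and that agent-wise resets can bias the estimator. The main result of [1] therefore has to be corrected as well as strengthened. Under Assumptions 1 and 2 below, and with a link-wise estimator, the contributions are as follows.

1. The exact range of PI gains is found. The inequalities $h\eta_M<2$ and $z\eta_M<2$ suffice when the feedback gain is small, and they are necessary for convergence on all instances.
2. Both schemes converge geometrically to the exact optimum with a small **constant** feedback gain. The bound on this gain does not depend on the loads or the initial state. This answers the question of [1] for small gains, and some bound is unavoidable. For the first scheme, a rate is also obtained for every small gain sequence.
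3. The PI+R consensus protocol gains one digit in $O(\chi\ln n)$ steps. In the worst case it needs $\Omega(\chi)$ steps to halve the disagreement, however the gains are chosen from $n$, $\eta_2$ and $\eta_M$.

To our knowledge, none of these statements was previously established for this protocol. No speed advantage over the best linear methods is claimed. Passivity arguments for continuous-time reset systems appear in [12], and small-gain arguments for tracking algorithms in [13]. The main new tools here are an exact dissipation identity for the discrete reset integrator (Lemma 1) and a bound for its interaction with a saturating supply curve (Lemma 4).

Section 2 states the problem. Section 3 contains the schemes and the proofs. Section 4 gives exactly solvable cases, and Section 5 concludes.

## 2. Preliminaries

### 2.1. The Optimal ED of the Network

As in [1], the problem is

$$\min\sum_{i=1}^n(\beta_iP_i^2+\alpha_iP_i)\quad\text{s.t.}\quad\sum_{i=1}^n(P_i-Z_iP_i^2)=\sum_{i=1}^nP_{D,i},\quad P_{m,i}\le P_i\le P_{M,i}.\tag{1}$$

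Equal limits are allowed, for example at a bus without a BESS.

**Assumption 1.** Problem (1) is feasible. For every $i$, the limits are finite, $Z_i\ge0$, $\beta_i+Z_i\alpha_i>0$ and $2Z_iP_{M,i}<1$.

The MC $(2\beta_iP+\alpha_i)/(1-2Z_iP)$ is then strictly increasing between the limits. Let $P_i(\lambda)$ be its inverse, continued by the constants $P_{m,i}$ and $P_{M,i}$. Let $q_i(\lambda)=P_i(\lambda)-Z_iP_i(\lambda)^2$ be the net output. Between the limits,

$$q_i'=\frac{(1-2Z_iP_i)^3}{2(\beta_i+Z_i\alpha_i)},$$

which is bounded above and away from zero. Let $\ell>0$ be a common Lipschitz constant of the $q_i$.

By feasibility and continuity, $\Lambda^*=\{t:\sum_iq_i(t)=\sum_iP_{D,i}\}$ is a nonempty closed interval. Fix $\lambda^*\in\Lambda^*$. The derivative of $\beta_iP^2+\alpha_iP-\lambda^*(P-Z_iP^2)$ has the sign of the MC minus $\lambda^*$. Hence $P_i^*=P_i(\lambda^*)$ is its unique minimizer within the limits, and $P^*$ is the unique solution of (1).

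Put

$$g_i(t)=q_i(t)-q_i(\lambda^*),\qquad g=\frac1n\sum_ig_i,\qquad\delta(t)=\operatorname{dist}(t,\Lambda^*).$$

Every $g_i$ is nondecreasing and vanishes on $\Lambda^*$. Just beyond a finite endpoint of $\Lambda^*$, some BESS is strictly between its limits. So for every $R$ there is $\mu_R>0$ with

$$\mu_R\,\delta(t)\le|g(t)|\le\ell\,\delta(t)\qquad\text{whenever }\delta(t)\le R.\tag{2}$$

### 2.2. Control Objectives

Agent $i$ applies $P_i^k=P_i(\lambda_i^k)$, so the limits hold at every step. Its local mismatch, including the loss, is $\Delta P_i^k=P_{D,i}-q_i(\lambda_i^k)$. A scheme *solves the ED problem* if

$$\mathrm{err}^k:=\delta(\bar\lambda^k)+\|\tilde\lambda^k\|+\|r^k\|\longrightarrow0.$$

The MC differences, the output error $\|P^k-P^*\|$ and the imbalance $|\sum_i\Delta P_i^k|$ are all $O(\mathrm{err}^k)$.

### 2.3. Graph Theory

**Assumption 2.** The communication graph is fixed, undirected and connected, with $n\ge2$ agents and unit weights.

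Let $B$ be an oriented incidence matrix and $L=BB^T$ the Laplacian. Norms are Euclidean. The letters $c,C$ denote positive constants that depend only on the graph and the four PI gains and may change from line to line. Primed constants may also depend on the data, the feedback gain and the initial state.

## 3. Distributed PI+Reset Schemes and Their Exact Gain Range

### 3.1. The Distributed Control Schemes

The PI+R element maps a scalar sequence $e$ to $u=\mathcal C_h[e]$ by $w^0=0$ and

$$\nu^k=w^k+e^k,\qquad u^k=h_1e^k+h_2\nu^k,\qquad w^{k+1}=\begin{cases}\nu^k,&e^ke^{k+1}>0,\\0,&e^ke^{k+1}\le0.\end{cases}\tag{3}$$

The second alternative is a *reset at step $k+1$*. This is rule (3b) of [1]. Some other displays in [1] accumulate the previous error instead of the current one. All statements below, including the counterexamples, refer to (3).

The element acts entrywise on vectors, and $\mathcal C_h[te]=t\,\mathcal C_h[e]$ for every real $t$. By induction, $w^k$ is zero or has the sign of $e^k$. Therefore

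$$u^k=he^k+h_2w^k,\qquad\operatorname{sign}u^k=\operatorname{sign}e^k,\qquad h_2|w^k|\le|u^k|\le h|\nu^k|.\tag{4}$$

The two MC controllers are those of [1], with arbitrary $\lambda^0$:

$$\text{Scheme A:}\qquad\lambda^{k+1}=\lambda^k-\mathcal C_h[L\lambda]^k+\sigma^kr^k,\qquad\sigma^k\ge0,$$

$$\text{Scheme B:}\qquad\lambda^{k+1}=\lambda^k-\mathcal C_h[L\lambda-\sigma r]^k,\qquad\sigma>0.$$

The sign of $\sigma r$ in Scheme B follows [3], so that a deficit raises the MC. Both schemes use the estimator

$$r_i^{k+1}=r_i^k-\sum_{j\sim i}\mathcal C_z[r_i-r_j]^k+\Delta P_i^{k+1}-\Delta P_i^k,\qquad r^0=\Delta P^0.\tag{5}$$

This is dynamic average consensus [14] with one PI+R element per link, where [1] has one per agent. It needs no additional messages. The sum in (5) is the $i$th entry of $B\,\mathcal C_z[B^Tr]^k$, and $\mathbf 1^TB=0$. Hence

$$\bar r^k=\frac1n\sum_i\Delta P_i^k=-\frac1n\sum_ig_i(\lambda_i^k)\qquad\text{for all }k.\tag{6}$$

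The gain condition of this article is

$$(h_1+h_2)\,\eta_M<2,\qquad(z_1+z_2)\,\eta_M<2.\tag{7}$$

### 3.2. Analysis of the Consensus Loops

**Lemma 1.** For any vector input of (3), put $\zeta^k=e^k+e^{k+1}$ and

$$S^k=\frac{h_2}2\|w^k\|^2-\frac h2\|e^k\|^2,\qquad D^k=\frac{h_1}2\|\zeta^k\|^2+\frac{h_2}2\Big(\|\nu^k+e^{k+1}\|^2-\|w^{k+1}\|^2\Big).$$

Then, with $c$ depending only on $h_1,h_2$,

$$(u^k)^T\zeta^k=S^{k+1}-S^k+D^k,\qquad D^k\ge c\big(\|\zeta^k\|^2+\|\partial w^k\|^2\big).\tag{8}$$

*Proof.* It suffices to treat one entry. Since $w^k=\nu^k-e^k$,

$$2e^k\zeta^k=(\zeta^k)^2+(e^k)^2-(e^{k+1})^2,$$

$$2\nu^k\zeta^k=(\nu^k+e^{k+1})^2-(w^k)^2+(e^k)^2-(e^{k+1})^2.$$

Multiplying by $h_1/2$ and $h_2/2$ and adding gives the identity.

Without a reset, $\nu^k$, $e^k$ and $e^{k+1}$ have the same sign. The bracket in $D^k$ is then positive, and $|\partial w^k|=|e^k|\le|\zeta^k|$. With a reset, the bracket is $(\nu^k+e^{k+1})^2$, and $|\partial w^k|=|w^k|\le|\nu^k+e^{k+1}|+|\zeta^k|$. ∎

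**Lemma 2.** Let $Q$ be symmetric with $0\preceq Q\preceq\eta_MI$, and let $h\eta_M<2$. If $u=\mathcal C_h[e]$ and $e^{k+1}=e^k-Qu^k+b^k$, then for $K\ge j+2$,

$$\sum_{k=j}^K\|e^k\|^2\le C\sum_{k=j}^{K-1}\big(D^k+\|b^k\|^2\big),$$

where $C$ depends only on $h_1,h_2,\eta_M$.

*Proof.* We have $\zeta^k=(2I-hQ)e^k-h_2Qw^k+b^k$, so

$$(2I-hQ)\,\partial e^k=\partial\zeta^k+h_2Q\,\partial w^k-\partial b^k.$$

Since $2I-hQ\succeq(2-h\eta_M)I$, Lemma 1 bounds $\|\partial e^k\|^2$ by $C(D^k+D^{k+1}+\|b^k\|^2+\|b^{k+1}\|^2)$. The same bound holds for $\|e^k\|^2$, $\|e^{k+1}\|^2$ and $\|e^{k+2}\|^2$, because these vectors are fixed linear combinations of $\partial e^k$, $\zeta^k$ and $\zeta^{k+1}$. Sum over $j\le k\le K-2$. ∎

Consider now the *agent loop* and the *link loop*, each with an arbitrary input $p$:

$$x^{k+1}=x^k-\mathcal C_h[Lx]^k+p^k,\qquad\qquad x^{k+1}=x^k-B\,\mathcal C_h[B^Tx]^k+p^k.$$

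**Lemma 3.** Let $h\eta_M<2$ and $Y^k=\|\tilde x^k\|^2+\|w^k\|^2$. There is $\varrho\in(0,1)$, depending only on the graph and the gains, such that in either loop, for all $j\le K$,

$$\sum_{k=j}^KY^k\le C\Big(Y^j+\sum_{k=j}^{K-1}\|\tilde p^k\|^2\Big),\tag{9}$$

$$\sqrt{Y^K}\le C\varrho^{K-j}\sqrt{Y^j}+C\sum_{k=j}^{K-1}\varrho^{K-1-k}\|\tilde p^k\|.\tag{10}$$

*Proof.* Take $(e,Q,b)=(Lx,L,Lp)$ in the agent loop and $(e,Q,b)=(B^Tx,B^TB,B^Tp)$ in the link loop. The recursion of Lemma 2 holds, and $e$ and $b$ lie in the range of $Q$. Also $c\|\tilde x\|\le\|e\|\le C\|\tilde x\|$ and $\|b\|\le C\|\tilde p\|$.

With $Q^\dagger$ the pseudoinverse, define

$$V^k=(e^k)^TQ^\dagger e^k+S^k\ \ge\ \Big(1-\frac{h\eta_M}2\Big)(e^k)^TQ^\dagger e^k+\frac{h_2}2\|w^k\|^2.\tag{11}$$

Thus $cY^k\le V^k\le CY^k$. The first term of $V^k$ changes by $(\partial e^k)^TQ^\dagger\zeta^k$, so (8) gives

$$V^{k+1}-V^k=-D^k+(b^k)^TQ^\dagger\zeta^k\le-\tfrac12D^k+C\|b^k\|^2.\tag{12}$$

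Hence $Y^K$ and $\sum_{k=j}^{K-1}D^k$ are bounded by the right side of (9). This proves (9) for $K\le j+1$. For larger $K$, Lemma 2 bounds $\sum_{k=j}^K\|e^k\|^2$ in the same way.

To bound the memories, we show that $\|u\|\le C\|Qu\|$ at every step.

In the agent loop the entries of $e$ sum to zero. By (4), $u$ has a nonnegative and a nonpositive entry, and so does $w$. Thus $|\bar u|\le\|\tilde u\|$ and $|\bar w|\le\|\tilde w\|$, which gives

$$\|u\|^2\le(n+1)\|\tilde u\|^2,\qquad\|w\|^2\le(n+1)\|\tilde w\|^2.\tag{13}$$

Moreover $\|\tilde u\|\le\|Lu\|/\eta_2$.

In the link loop, $u$ is a flow that runs from larger to smaller values of $x$. Take a link with nonzero flow, let $i$ be its upper end, and set $U=\{l:x_l\ge x_i\}$. Every link leaving $U$ carries outward flow. So the flow on the chosen link is at most $\mathbf 1_U^TBu\le\sqrt n\|Bu\|\le C\|Qu\|$.

In both loops, therefore, $h_2\|w^k\|\le C\|Qu^k\|=C\|b^k-\partial e^k\|$ for $k<K$. This proves (9).

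Finally, let $K=j+T$ and $\Pi=\sum_{k=j}^{K-1}\|\tilde p^k\|^2$. By (9), $Y^K\le C(Y^k+\Pi)$ for each $k\in[j,K]$. Averaging over $k$ and using (9) again gives $Y^K\le CY^j/T+C\Pi$. Fix $T$ with $C/T\le1/4$, take square roots and iterate over blocks of length $T$. Applying (9) to the last incomplete block yields (10). ∎

**Remark 1.** When $p=0$, the function (11) is nonincreasing whichever agents are reset and whenever they are reset. It is positive definite exactly when $h\eta_M<2$.

### 3.3. The Effectiveness of the Two Schemes

Replacing $(q_i,P_{D,i},r,\sigma)$ by $(q_i/\ell,P_{D,i}/\ell,r/\ell,\sigma\ell)$ leaves the MC trajectory unchanged. We therefore take $\ell=1$ in the proofs of Theorems 1 and 2.

**Theorem 1.** Let Assumptions 1 and 2 and condition (7) hold. There is $s_0>0$, depending only on the graph and the PI gains, with the following property. If $\sigma^k\ell\le s_0$ for all large $k$, then every trajectory of Scheme A with (5) satisfies

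$$\mathrm{err}^k\le C'\exp\Big(-c'\sum_{t<k}\sigma^t\Big),$$

and $\lambda^k$ converges. In particular, the ED problem is solved if $\sum\sigma^k=\infty$, and the convergence is geometric for a constant gain in $(0,s_0/\ell]$.

*Proof.* Let $\sigma^k\le s_0\le1$ for $k\ge k_0$. Let $a_1^k$ and $a_2^k$ be the values of $\sqrt{Y^k}$ for the MC loop and the estimator. Write $g^k=g(\bar\lambda^k)$ and $\delta^k=\delta(\bar\lambda^k)$. By (6), $|\bar r^k+g^k|\le a_1^k$.

The MC loop is an agent loop with $\|\tilde p^k\|\le\sigma^ka_2^k$. The estimator is a link loop with gains $z_1,z_2$ and

$$\|\tilde p^k\|\le\|\partial\lambda^k\|\le C\big(a_1^k+\sigma^ka_2^k+\sigma^k|g^k|\big).\tag{14}$$

The average obeys $\bar\lambda^{k+1}=\bar\lambda^k-\bar u^k+\sigma^k\bar r^k$, with $|\bar u^k|\le Ca_1^k$. The step $-\sigma^kg^k$ points toward $\Lambda^*$ and has length at most $\delta^k$. Hence

$$\delta^{k+1}\le\delta^k-\sigma^k|g^k|+Ca_1^k.$$

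Fix one large $C$ and one $\varrho<1$ that serve in all these bounds. Define $A_l^{k_0}=Ca_l^{k_0}$ for $l=1,2$, and

$$A_1^{k+1}=\varrho A_1^k+C\sigma^kA_2^k,\qquad A_2^{k+1}=\varrho A_2^k+C\big(A_1^k+\sigma^kA_2^k+\sigma^k|g^k|\big).$$

By (10) and induction, $a_l^k\le A_l^k$. Put

$$U^k=\delta^k+\kappa_1A_1^k+\kappa_2A_2^k,\qquad\kappa_1=\frac{C+1}{1-\varrho},\quad\kappa_2=\frac1{2C}.$$

Then

$$U^{k+1}-U^k\le-\tfrac12\sigma^k|g^k|-\tfrac12A_1^k-\big[\kappa_2(1-\varrho)-\sigma^k(\kappa_1C+\tfrac12)\big]A_2^k.\tag{15}$$

Choose $s_0$ so that the bracket is at least $\kappa_2(1-\varrho)/2$. Then $U^k$ is nonincreasing, so (2) applies with $R=U^{k_0}$. It follows that $U^{k+1}\le(1-c'\sigma^k)U^k$. Since $\mathrm{err}^k\le CU^k$, the stated bound holds. Summing (15) and using (14) gives $\sum\|\partial\lambda^k\|<\infty$. ∎

Scheme B needs a different argument. Its integrators also accumulate the average mismatch, so all errors can have the same sign and (13) fails.

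Call a maximal subinterval of $[j,K]$ without a reset between consecutive steps a *run*. Let $\nu_{\rm end}$ be the value of $\nu$ at the last step of a run.

**Lemma 4.** Let $u=\mathcal C_h[e]$ be scalar and $0<\sigma\le1/8$. If $y^k-y^{k+1}=\theta^ku^k$ with $0\le\theta^k\le\sigma$, then

$$\sum_{k=j}^{K-1}u^k(y^k-y^{k+1})\le4\sigma^{1/3}\Big(\sum_{k=j}^{K-1}(y^k)^2+h^2\sum_{\rm runs}\nu_{\rm end}^2\Big).$$

*Proof.* Let $\epsilon=\sigma^{1/3}$, so that $\sigma\le\epsilon/2$. Let $f(u,y)$ be $u$ times the projection of $y$ onto $[-\epsilon|u|,\epsilon|u|]$. We claim that

$$u^k(y^k-y^{k+1})\le f(u^k,y^k)-f(u^k,y^{k+1})+4\epsilon(y^k)^2.\tag{16}$$

If $|y^k|\le\epsilon|u^k|/2$, the projection changes neither $y^k$ nor $y^{k+1}$, and (16) is immediate. Otherwise the left side is at most $\sigma(u^k)^2\le4\epsilon(y^k)^2$. The difference of the two values of $f$ is nonnegative, because the projection is monotone. This proves (16).

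The function $f$ is continuous and vanishes at $u=0$. Its piecewise derivative in $u$ is at most $2\epsilon|u|$ in modulus. Hence

$$|f(u',y)-f(u,y)|\le\epsilon\,\big|\,u'|u'|-u|u|\,\big|.$$

After summation by parts, the $f$-terms in (16) total at most $\epsilon$ times the variation of the sequence $0,u^j|u^j|,\dots,u^K|u^K|,0$.

Insert a zero between consecutive runs, which can only increase the variation. Within a run, $|\nu|$ is nondecreasing and $\sum|e^k|\le|\nu_{\rm end}|$. So $|u|\le h|\nu_{\rm end}|$, and the variation of $u$ from zero to zero is at most $2h|\nu_{\rm end}|$. The variation of $u|u|$ over the run is thus at most $4h^2\nu_{\rm end}^2$. ∎

**Theorem 2.** Let Assumptions 1 and 2 and condition (7) hold. There is $s_0>0$, depending only on the graph and the PI gains, such that for every constant $\sigma\in(0,s_0/\ell]$, every trajectory of Scheme B with (5) satisfies

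$$\mathrm{err}^k\le C'\exp(-c'k).$$

All MCs converge to one point of $\Lambda^*$.

*Proof.* Let $\sigma\le1/8$. The constants $c,C$ do not depend on $\sigma$. Define

$$\Phi(\lambda)=\sigma\sum_i\int_{\lambda^*}^{\lambda_i}g_i(t)\,dt,\qquad y^k=\nabla\Phi(\lambda^k),\qquad G^k=\Phi(\bar\lambda^k\mathbf 1),\qquad\rho^k=\sigma\tilde r^k.$$

The function $\Phi$ is convex and nonnegative, and its gradient is $\sigma$-Lipschitz. By (6), the input and output of the MC controller satisfy

$$e^k=L\lambda^k+\bar y^k\mathbf 1-\rho^k,\qquad u^k=-\partial\lambda^k.\tag{17}$$

Let $\hat w$ be the vector of link memories, and measure the state by

$$X^k=\|\tilde\lambda^k\|^2+\|w^k\|^2+G^k+\|\rho^k\|^2+\sigma^2\|\hat w^k\|^2.$$

Fix $j$ and $K\ge j+2$. With $D^k$ referring to the MC controller, put

$$M=-\sum_{k=j}^{K-1}(u^k)^T\partial y^k\ge0,\qquad J=X^j+\sigma M,\qquad H=\sum_{k=j}^{K-1}D^k+\|w^K\|^2+G^K.$$

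*Step 1: signal bounds.* Each entry of $-\partial y^k$ equals the same entry of $u^k$ times a factor in $[0,\sigma]$. Thus $\sum_{k=j}^{K-1}\|\partial y^k\|^2\le\sigma M$. The vector $\sigma r$ follows a link loop with input $-\partial y$, so (9) gives

$$\sum_{k=j}^K\big(\|\rho^k\|^2+\sigma^2\|\hat w^k\|^2\big)\le CJ.\tag{18}$$

Apply Lemma 2 with $Q=L$ and $b^k=\partial\bar y^k\mathbf 1-\partial\rho^k$. It gives $\sum_{k=j}^K\|e^k\|^2\le C(H+J)$.

By (17), $L\lambda=\tilde e+\rho$ and $\bar y=\bar e$. The vector $\nabla\Phi(\bar\lambda\mathbf 1)$ has no two entries of opposite sign, and it is within $\sigma\|\tilde\lambda\|$ of $y$. Hence $\|y\|\le C(|\bar y|+\|\tilde\lambda\|)$. Together with (8), these facts give

$$\sum_{k=j}^K\big(\|e^k\|^2+\|\tilde\lambda^k\|^2+\|y^k\|^2\big)+\sum_{k=j}^{K-1}\|\partial w^k\|^2\le C(H+J).\tag{19}$$

*Step 2: the coupling term is small.* A run of agent $i$ that ends at $k<K$ has $\nu_{\rm end}=e_i^k-\partial w_i^k$. Its last run has $\nu_{\rm end}=e_i^K+w_i^K$. Lemma 4, summed over the agents, and (19) give

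$$M\le C\sigma^{1/3}(H+J).\tag{20}$$

*Step 3: energy balance.* Write $e=L\lambda+y-\tilde y-\rho$, and let a superscript $+$ denote the next step. The four parts of $u^T(e+e^+)$ satisfy

$$\begin{aligned}
u^TL(\lambda+\lambda^+)&=-\partial(\lambda^TL\lambda),\\
u^T(y+y^+)&\le-2\big(\Phi(\lambda^+)-\Phi(\lambda)\big)-u^T\partial y,\\
-u^T(\tilde y+\tilde y^+)&=2\,\partial(\tilde\lambda^Ty)-(\tilde\lambda+\tilde\lambda^+)^T\partial y,\\
-u^T(\rho+\rho^+)&=(\partial\tilde\lambda)^T(\rho+\rho^+).
\end{aligned}$$

The second line is the convexity inequality $\Phi(\lambda)\ge\Phi(\lambda^+)+u^Ty^+$. Set

$$E=\lambda^TL\lambda+S+2\big(\Phi(\lambda)-\tilde\lambda^Ty\big).$$

Summing (8), and applying the Cauchy–Schwarz inequality with Step 1, we obtain

$$E^K+\sum_{k=j}^{K-1}D^k\le E^j+M+C\sqrt{(H+J)J}.\tag{21}$$

Convexity, smoothness and nonnegativity of $\Phi$ give

$$G-\tfrac\sigma2\|\tilde\lambda\|^2\le\Phi(\lambda)-\tilde\lambda^Ty\le G,\qquad n\bar y^2\le\|y\|^2\le4\sigma G+2\sigma^2\|\tilde\lambda\|^2.$$

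Also $\|e\|^2=\|L\lambda-\rho\|^2+n\bar y^2$, and $h\eta_M<2$ implies

$$\lambda^TL\lambda-\tfrac h2\|L\lambda-\rho\|^2\ge c\|\tilde\lambda\|^2-C\|\rho\|^2.$$

For small $\sigma$ it follows that $c(\|w\|^2+G)-C\|\rho\|^2\le E\le CX$.

Insert these bounds and (18) into (21), and absorb the square root by Young's inequality. This gives $H\le C(J+M)$. By (20),

$$H+J\le C(X^j+M)\le CX^j+C\sigma^{1/3}(H+J).$$

Choose $s_0$ so small that the last coefficient is at most $1/2$. Then

$$H+J\le CX^j\qquad\text{for all }j\text{ and all }K\ge j+2.\tag{22}$$

*Step 4: geometric decay.* By (22) with $j=0$, the sequence $G^k$ is bounded. Hence $\delta^k=\delta(\bar\lambda^k)$ is bounded by some $R$. By (2),

$$\sigma\mu_R\delta^k\le|\bar y^k|+\sigma\|\tilde\lambda^k\|,\qquad G^k\le\tfrac12n\sigma(\delta^k)^2.$$

So (19) and (22) give $\sum_{k\ge j}\big((\delta^k)^2+G^k\big)\le C'X^j$.

It remains to bound $w$. Since $\tilde u^k=-\partial\tilde\lambda^k$, by (4) it suffices to bound $\bar u^k$. At least one of three cases occurs.

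- The entries of $e^k$ are neither all positive nor all negative. Then $|\bar u^k|\le\|\tilde u^k\|$.
- Some agent $i$ is reset at step $k+1$. Then $u_i^k=he_i^k-h_2\partial w_i^k$, and $|\bar u^k|\le|u_i^k|+\|\tilde u^k\|$.
- All entries of $e^k$ and $e^{k+1}$ have one strict sign, say positive. Then $\bar y>0$ at both steps, so at each of them some MC exceeds $\lambda^\sharp=\max\Lambda^*$. Thus $|\bar\lambda^t-\lambda^\sharp|\le\delta^t+\|\tilde\lambda^t\|$ for $t=k,k+1$. The sum of these two bounds dominates $|\bar u^k|$.

Consequently $\sum_{k\ge j}\|u^k\|^2\le C'X^j$, and altogether

$$\Theta_j:=\sum_{k\ge j}X^k\le C'X^j=C'(\Theta_j-\Theta_{j+1})\qquad\text{for every }j.$$

As in Datko's classical argument, $\Theta_j$ and hence $X^j$ decay geometrically. The bounds above also give $(\mathrm{err}^j)^2+\|\partial\lambda^j\|^2\le C'X^j$, which completes the proof. ∎

The next theorem shows that (7) cannot be relaxed.

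**Theorem 3.** Fix any graph satisfying Assumption 2. If (7) fails, then for any feedback gain each scheme fails to solve the ED problem for some data satisfying Assumption 1 and some $\lambda^0$. The same holds for Scheme A if $\sum\sigma^k<\infty$.

*Proof.* Let $Lv=\eta_Mv$ with $v\ne0$. Take lossless units with fixed outputs.

If $h\eta_M\ge2$, let each load equal the local output, so that $r\equiv0$. Start from $\lambda^0=v$. Inductively, every error changes sign or is zero, so $w\equiv0$ and $\lambda^k=(1-h\eta_M)^kv$. Consensus fails.

If $z\eta_M\ge2$, choose the loads so that $\Delta P\equiv v$. This is feasible because $\mathbf 1^Tv=0$. The same induction on the links gives $r^k=(1-z\eta_M)^kv\not\to0$.

For the last claim, take identical units with identical loads, an interior optimum and equal initial MCs. The MCs stay equal and move by at most $\sup_t|g(t)|\sum\sigma^k$ in total. They cannot reach $\lambda^*$ from a more distant starting point. ∎

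**Remark 2.** The failure is not confined to fixed outputs. Suppose that $v$ has no zero entry, as on every connected bipartite graph. Let $h\eta_M>2>z\eta_M$ and let the feedback gain be bounded. For any data, $r$ is bounded by (6) and (10). While $w=0$, both schemes read $\lambda^{k+1}=(I-hL)\lambda^k+O(1)$. From $\lambda^0=tv$ this gives $e^k=(1-h\eta_M)^k(t\eta_Mv+O(1))$, uniformly in $k$ and $t$. For large $t$ all signs alternate, so $w$ stays zero and the MCs diverge.

Theorems 1–3 combine into the following characterization.

**Proposition 1.** Let Assumption 2 hold, and use the estimator (5).

1. If $\sigma^k\to0$, Scheme A solves the ED problem for all data satisfying Assumption 1 and all $\lambda^0$ if and only if (7) holds and $\sum\sigma^k=\infty$.
2. Either scheme does so for all sufficiently small constant values of $\sigma\ell>0$ if and only if (7) holds. The convergence is then geometric.

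### 3.4. Further Discussion

The reset is introduced in [1] to speed up consensus. We now determine its worst-case effect on the protocol

$$x^{k+1}=x^k-\mathcal C_h[Lx]^k,\tag{23}$$

to which both schemes reduce when $r\equiv0$.

**Theorem 4.** Let Assumption 2 hold and $h\eta_M<2$. There is $C$, depending only on $h_1\eta_M$ and $h_2\eta_M$, such that every trajectory of (23) satisfies

$$(x^k)^TLx^k\le C\exp\Big(-\frac{k}{C\chi\ln n}\Big)(x^0)^TLx^0.$$

*Proof.* Rescale $L$ and the gains so that $\eta_M=1$ and $\eta_2=1/\chi$. In this proof the constants depend only on the rescaled gains. Let $V$ be as in (11), and put $W=x^TLx+\|\tilde w\|^2$. By (11) and (13), $cW\le V\le CnW$. For $K\ge j+2$, (12) gives

$$\mathcal D:=V^j-V^K=\sum_{k=j}^{K-1}D^k.$$

*Step 1.* We show that

$$\sum_{k=j}^KW^k\le C\chi\,(\mathcal D+W^j+W^K).\tag{24}$$

We have $x^TLx\le\chi\|e\|^2$, $\|\tilde x\|\le\chi\|e\|$ and $\|\tilde x\|^2\le\chi W$. Lemma 2 therefore bounds the terms $x^TLx$. For the other terms, use

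$$h_2\|\tilde w^k\|^2=-(\tilde w^k)^T\partial\tilde x^k-h(\tilde w^k)^Te^k.$$

Summation by parts and Lemmas 1 and 2 give

$$-\sum_{k=j}^{K-1}(\tilde w^k)^T\partial\tilde x^k=(\tilde w^j)^T\tilde x^j-(\tilde w^K)^T\tilde x^K+\sum_{k=j}^{K-1}(\partial w^k)^T\tilde x^{k+1}\le\sqrt\chi\,(W^j+W^K)+C\chi\mathcal D.$$

Finally, $h\|\tilde w\|\|e\|\le\frac{h_2}2\|\tilde w\|^2+C\|e\|^2$. This proves (24).

*Step 2.* We show that there is a constant $\epsilon\in(0,1/2)$ such that

$$\mathcal D\le\epsilon V^j\quad\Longrightarrow\quad\mathcal D\le C(W^j+W^K).\tag{25}$$

Let $\mathcal I$ be the set of agents reset at some step in $(j,K]$. Since $|w_i|$ is nondecreasing until agent $i$ is reset, Lemma 1 gives $\|w_{\mathcal I}^j\|^2\le C\mathcal D$.

If $|\mathcal I|>n/2$, then $\|w^j\|\le C(\|w_{\mathcal I}^j\|+\|\tilde w^j\|)$. So $V^j\le C(W^j+\mathcal D)$, and for small $\epsilon$ we get $\mathcal D\le V^j\le CW^j$.

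If $|\mathcal I|\le n/2$, put $\tau=\|\tilde w^j\|+\|\tilde w^K\|$. Outside $\mathcal I$ we have $|w_i^K|\ge|w_i^j|$, which gives $\sqrt{n-|\mathcal I|}\,(|\bar w^j|-|\bar w^K|)\le\tau$. Hence

$$\|w_{\mathcal I}^j\|-\|w_{\mathcal I}^K\|\le\sqrt{|\mathcal I|}\,\big(|\bar w^j|-|\bar w^K|\big)+\tau\le2\tau.$$

Since $0\le x^TLx-\frac h2\|e\|^2\le W$,

$$\mathcal D\le W^j+\tfrac{h_2}2\big(\|w_{\mathcal I}^j\|^2-\|w_{\mathcal I}^K\|^2\big)\le W^j+C\tau\sqrt{\mathcal D}.$$

This proves (25).

*Step 3.* Suppose that $V^{k_0+2T}>(1-\epsilon)V^{k_0}$ with $T\ge\lceil\chi\rceil$. Then (25) applies to every subinterval. Let $\Sigma_t$ be the sum of $W^k$ over $|k-k_0-T|\le t$. By (24) and (25),

$$\Sigma_t\le C\chi(\Sigma_t-\Sigma_{t-1}),\qquad1\le t\le T.$$

So $\Sigma_t\ge\exp(1/(C\chi))\,\Sigma_{t-1}$ and $\Sigma_T\le C\chi V^{k_0}$. On the other hand, $V\le CnW$ gives $\Sigma_{\lceil\chi\rceil}\ge\chi V^{k_0}/(Cn)$. These inequalities force $T\le C\chi\ln n$.

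Thus $V$ contracts by the factor $1-\epsilon$ in every window of some fixed length $O(\chi\ln n)$. Since $w^0=0$, the theorem follows from (11). ∎

**Theorem 5.** There is an absolute constant $c_0>0$ with the following property. For every $N\ge4$ there is a family of connected graphs, all with $n=8N$, $\eta_2=2$ and $\chi=N+1$. For any $h_1,h_2>0$, some graph of the family and some nonconstant $x^0$ give a trajectory of (23) with

$$(x^k)^TLx^k\ge\tfrac12(x^0)^TLx^0\qquad\text{for all }k\le c_0N.$$

*Proof.* *The graphs.* For $1\le m\le N/4$, take the vertices $(s_1,s_2,s_3,i)\in\{\pm1\}^3\times\mathbb Z_N$. Join such a vertex to

- $(-s_1,s_2,s_3,i)$;
- $(s_1,-s_2,s_3,i')$ whenever $i+i'\in\{1,\dots,m\}$;
- $(s_1,s_2,-s_3,i')$ whenever $i+i'\notin\{1,\dots,m\}$.

Let $A$ be the symmetric zero-one matrix of the relation $i+i'\in\{1,\dots,m\}$. Its row sums and its norm equal $m$. The Laplacian splits into the eight blocks

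$$(N+1)I\pm I\pm A\pm(\mathbf 1\mathbf 1^T-A).$$

On constant vectors, their eigenvalues are the subset sums of $2$, $2m$ and $2(N-m)$. Their other eigenvalues lie in $[N-2m,N+2+2m]$. Hence $\eta_2=2$ and $\eta_M=2N+2$.

*Reduction.* Put $\theta=2m+2$. States of the form $x=s_1(\xi/2+s_2\psi/\theta)$ are preserved by (23). For them,

$$Lx=s_1(\xi+s_2\psi),\qquad x^TLx=n(\xi^2/2+\psi^2/\theta).$$

With $e_\pm=\xi\pm\psi$ and $u_\pm=\mathcal C_h[e_\pm]$, the dynamics are

$$\partial\xi=-(u_++u_-),\qquad\partial\psi=-\tfrac\theta2(u_+-u_-).\tag{26}$$

If $h\eta_M\ge2$, the trajectory in the proof of Theorem 3 does not decay. So assume $h_1,h_2<1/N$. Let $\epsilon\le1/4$ be a small absolute constant, fixed below.

*Small integral gain.* If $h_2\le\epsilon^{-3}N^{-2}$, take $m=1$, $\xi^0=1$ and $\psi^0=0$. While $\xi$ is positive, (26) gives $\xi^k\ge1-2h_1k-2h_2k^2$. This is at least $0.9$ for $k\le c_0N$ when $c_0$ is small, which proves the claim.

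*Large integral gain.* Otherwise take $m=\lfloor\epsilon^2h_2N^2\rfloor\in[1,N/4]$. Then $2\epsilon^2h_2N^2\le\theta\le4\epsilon^2h_2N^2$. Put $\omega=\sqrt{\theta h_2}$, $\gamma=\theta h_1/\omega$ and $v_\pm=\omega\nu_\pm$. We have

$$\omega\le2\epsilon,\qquad\gamma\le2\epsilon,\qquad2/\theta\le\epsilon,\qquad\omega/\theta\le1/(\epsilon N),$$

and (26) becomes

$$\partial\xi=-\frac\omega\theta(2\gamma\xi+v_++v_-),\qquad\partial\psi=-\omega\Big(\gamma\psi+\frac{v_+-v_-}2\Big).\tag{27}$$

Between resets, $\partial v_\pm^k=\omega e_\pm^{k+1}$. In the time $t=\omega k$, this is an Euler scheme, with coefficients perturbed by $O(\epsilon)$, for the linear system

$$\dot\xi=0,\qquad\dot\psi=-\tfrac12(v_+-v_-),\qquad\dot v_\pm=\xi\pm\psi.\tag{28}$$

By Gronwall's inequality, bounded initial states that differ by $O(\epsilon)$ stay within $O(\epsilon)$ for $t\le3$, as long as no reset occurs. All implied constants here are absolute.

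Call a state a *launch state* if $\xi>0$ and

$$0<e_-\le2\omega\xi,\qquad v_-=\omega e_-,\qquad a:=v_+/(2\xi)\in[1/2,3/2],$$

or if the same holds with $+$ and $-$ exchanged. We show that each launch state leads to another. By homogeneity and symmetry, take $\xi=1$ and the displayed form. The nearby solution of (28) is

$$\psi=\cos t-a\sin t,\qquad\tfrac12(v_+-v_-)=\sin t+a\cos t,\qquad\tfrac12(v_++v_-)=a+t.$$

Its component $\psi$ falls from $1$ to $-1$ at speed at least $1/2$. It arrives at $t_1=2\arctan(1/a)\in[1.17,2.22]$, with speed $a$ and with $v_-=t_1$.

In the discrete system, $e_-$ therefore increases at every step and causes no reset. The error $e_+$ first becomes nonpositive at time $t_1+O(\epsilon)$, and then $e_+\ge-2\omega$. At that step $v_+$ is reset to $O(\omega^2)$, while $v_-=t_1+O(\epsilon)$.

By (27), $e_+$ now increases by $\omega(t_1/2+O(\epsilon))$ per step. Within five steps it becomes positive and is reset again. The result is a launch state of the opposite type, with

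$$a'=\arctan(1/a)+O(\epsilon).$$

The map $a\mapsto\arctan(1/a)$ sends $[1/2,3/2]$ into $[0.58,1.11]$. So $a'\in[1/2,3/2]$ for small $\epsilon$.

Now start with empty memories, $\xi^0=1$ and $\psi^0=\sqrt2$. The nearby solution of (28) has $\psi=\sqrt2\cos t$. It crosses $\psi=1$ with unit speed at $t=\pi/4$, where $v_+=1+\pi/4$. The first step with $e_->0$ is therefore a launch state, with $a=(1+\pi/4)/2+O(\epsilon)$.

Fix $\epsilon$ small enough for all these conclusions. Launch states then recur forever, and $|v_\pm|=O(\xi)$ at every step. By (27), $|\partial\xi|=O(\xi/(\epsilon N))$. Hence $\xi^k\ge0.9$ for $k\le c_0N$ when $c_0$ is small. For these $k$ we have $x^TLx\ge0.4n$, whereas its initial value is at most $(1/2+\epsilon)n\le0.75n$. ∎

**Remark 3.** A proportional protocol gains one digit in $O(\chi)$ steps. A linear second-order protocol tuned from $\eta_2$ and $\eta_M$ asymptotically needs $O(\sqrt\chi)$ steps [15]. Theorem 5 shows that the zero-crossing reset cannot attain the second order in the worst case: two groups of agents can keep erasing each other's integrators. Improvements on particular networks, such as those simulated in [1], are not excluded.

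## 4. Some Exactly Solvable Cases

Table 1 compares the results with those stated in [1]. The three cases are exact computations. They explain the gain condition, the change of estimator and the bound on the feedback gain.

**Table 1.** Comparison of guarantees.

| Item | Stated in [1] | This article |
|---|---|---|
| PI gains | eigenvalue conditions, not sufficient (Case 1) | (7), necessary and sufficient for small feedback gain |
| Estimator | agent-wise, can be biased (Case 2) | link-wise, average preserved |
| Vanishing feedback gain | convergence without a rate | rate $\exp(-c'\sum\sigma^t)$ for Scheme A |
| Constant feedback gain | boundedness | geometric convergence of both schemes if $\sigma\ell\le s_0$ |
| Worst-case consensus time | not quantified | $\Omega(\chi)$ and $O(\chi\ln n)$ |

### 4.1. Case 1. The Test on the Gain Conditions

Take two linked agents with $h_1=1/2$ and $h_2=1$. Then $2(h_1+h_2)/h_1^2=12$ and $4h_2/h_1^2=16$. Both exceed every Laplacian eigenvalue, so the conditions of [1, Theorem 1] hold. Yet $h\eta_M=3$, and (23) gives $x^k=(-2)^k(1,-1)^T$ from $x^0=(1,-1)^T$.

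### 4.2. Case 2. The Test on Agent-wise Resets in the Estimator

Take the path with three agents and $z_1=z_2=1/4$. These gains satisfy both (7) and the conditions of [1]. Replace the sum in (5) by the agent-wise term $\mathcal C_z[Lr]$. Let the outputs be fixed, with $\Delta P\equiv(8,4,-12)^T$, so that the true average mismatch is zero. Then

$$Lr^0=(4,12,-16)^T,\qquad r^1=(6,-2,-4)^T,\qquad Lr^1=(8,-6,-2)^T.$$

Only the middle agent is reset. Hence $\nu^1=(12,-6,-18)^T$ and $r^2=(1,1,1)^T$. The estimate stays at this wrong value forever, for every feedback gain.

The bias also affects flexible units. Take identical lossless BESSs with wide limits, started at $\lambda^*$ with the same mismatches. Run Scheme A with $\sigma^0=\sigma^1=0$ and a constant gain in $(0,1/\ell]$ afterwards. From step 2 on, all agents act identically and $r_i^k=1-(P_i^k-P_i^*)\to0$. The network settles with a surplus of three units of power.

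### 4.3. Case 3. The Test on a Large Feedback Gain

Take identical lossless BESSs of slope $\ell$, with identical loads and an interior optimum. Start all MCs at $\lambda^*+\epsilon$ with $\epsilon$ small. Scheme A with $\sigma\ell=2$ and Scheme B with $h\sigma\ell=2$ both give $\lambda_i^k=\lambda^*+(-1)^k\epsilon$. A bound on $\sigma\ell$ therefore cannot be removed from Theorems 1 and 2.

## 5. Conclusions

Under Assumptions 1 and 2, and with the estimator reset on links, both PI+R schemes reach the exact optimal dispatch geometrically for a small constant feedback gain. The admissible PI gains are exactly those in (7). The worst-case consensus time of the protocol is linear in $\chi$, up to a factor $\ln n$.

Three questions are left open: the largest admissible $s_0$, the convergence of Scheme B with a time-varying gain, and whether the factor $\ln n$ in Theorem 4 is needed.
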